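\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sn}{\mathsf{n}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\cof}{cof}
\title{Convergence of discrete sensitivities of Volume-of-Fluid schemes with smeared interface for optimal control of two-phase Navier-Stokes equations with surface tension}
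\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study whether the derivatives of a Volume-of-Fluid (VoF) scheme with respect to controls converge to those of the sharp interface two-phase Navier-Stokes equations with surface tension. We consider periodic flows in two and three dimensions, with arbitrary positive densities and viscosities, that start from an equilibrium and are driven by a force depending on finitely many parameters. The exact flow is assumed to be smooth in each phase and in the parameters, but it need not be small. The schemes are algebraic VoF schemes with a continuum surface force on a staggered grid of mesh size $h$, continuous in time or with a sufficiently small time step. The initial interface is smeared over a width $\eps=h^\beta$. We prove that the discrete sensitivities converge, that of the phase indicator in the sense of measures. Derivatives of smooth integral objective functionals up to any given order, and nondegenerate local minimizers, converge with rate $\eps$. This holds for the Lax-Friedrichs scheme if $\beta$ is small, and for every $\beta<1$ for filtered schemes of sufficiently high order. For the schemes without numerical dissipation the range $\beta<1$ is sharp. We give an example in which the interface covers a fixed, arbitrarily large number of cells and the objective values converge, while the gradients converge to a wrong limit.
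\end{abstract}

{\bf Keywords.~} two-phase flow, surface tension, volume of fluid, discrete sensitivities, convergence, optimal control

\section{Introduction}
We consider two immiscible incompressible fluids with densities $\rho_i>0$ and viscosities $\mu_i>0$ in the torus $\T=\R^d/\Z^d$, $d\in\{2,3\}$. At time $t\in J=[0,t_0]$ they fill open sets $\Omega_1(t)$ and $\Omega_2(t)$ with common boundary $\Gamma(t)$. With the phase indicator $\alpha=1_{\Omega_1}$ we write
\[
\rho(\alpha)=\alpha\rho_1+(1-\alpha)\rho_2,\qquad
\mu(\alpha)=\alpha\mu_1+(1-\alpha)\mu_2 .
\]
Let $\nu$ be the unit normal pointing into $\Omega_2$, $V$ the normal velocity, $\kappa=-\Div_\Gamma\nu$ the curvature, and $[v]=v^+-v^-$ the trace from $\Omega_2$ minus the trace from $\Omega_1$. With $Du=\nabla u+\nabla u^\top$, $S(u,q)=\mu Du-q\,\Id$ and the surface tension $\sigma>0$, the flow is governed by
\begin{equation}\label{P}
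\begin{aligned}
\rho(\partial_tu+u\cdot\nabla u)-\Div S(u,q)&=c,\quad \Div u=0&&\text{in }\T\setminus\Gamma(t),\\
-[S(u,q)\nu]=\sigma\kappa\nu,\quad [u]&=0,\quad V=u\cdot\nu&&\text{on }\Gamma(t),\\
u(0)=0,\quad\Gamma(0)&=\Gamma_0 .
\end{aligned}
\end{equation}
The control $c=c(t,x,\alpha,p)$ depends on a parameter vector $p$.

A common way to solve \eqref{P} is the Volume-of-Fluid (VoF) method \cite{HN}. It transports $\alpha$ on a fixed grid and computes the surface tension from $\nabla\alpha$ \cite{BKZ}. Derivative based optimization then differentiates the scheme with respect to $p$. Our aim is to determine when these discrete derivatives converge to the derivatives of \eqref{P}. Convergence of the states does not decide this. The derivative of $\alpha$ is a measure on $\Gamma(t)$, and in the linearized stress this measure multiplies $Du$, which jumps across $\Gamma(t)$.

Well-posedness of \eqref{P} in maximal regularity spaces is studied in \cite{PS,KPW}. Diehl, Haubner, Ulbrich and Ulbrich \cite{DHUU} prove differentiability with respect to controls for small data and an interface given by a graph, and they derive a VoF-type sensitivity system with a measure-valued component. They propose their results as a basis for the convergence analysis of discrete VoF sensitivities, which they leave open. Derivatives for VoF simulations are computed in \cite{Diehl,Kuehl,Vu}. In \cite{Kuehl} the adjoint of a model problem is found not to be uniquely solvable, and a diffusion term is added to it.

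The closest convergence theory known to us concerns scalar conservation laws in one dimension. Giles and Ulbrich \cite{GU} prove convergence of linearized and adjoint schemes if the number of grid points across a shock tends to infinity, and Giles \cite{Giles} shows that wrong limits can occur otherwise. Gfrerer and Gangl \cite{GG} find a related failure for discrete shape derivatives of a one-dimensional two-material Poisson problem. For the states of phase field models of two-phase flow, sharp interface limits are proved for example in \cite{AF,AFM}. We are not aware of an earlier convergence result for the sensitivities of a VoF scheme for \eqref{P}.

In this paper we prove such a result for smooth flows that start from an equilibrium. We use algebraic VoF schemes on a staggered grid, with the initial indicator smeared over a width $\eps=h^\beta$. Theorem \ref{thm:main} shows that the discrete sensitivities converge to the discontinuous velocity sensitivity and to the measure-valued sensitivity of $\alpha$. For smooth integral functionals of $u$, $\nabla u$, $q$ and $\alpha$, the derivatives up to any given order converge with rate $\eps$. The theorem covers the Lax-Friedrichs scheme for small $\beta$, and filtered schemes of sufficiently high order for any $\beta<1$. The number of cells across the interface may thus grow like an arbitrarily small power of $1/h$. Theorem \ref{thm:counter} shows, for the schemes without numerical dissipation, that a fixed number of cells does not suffice, whatever their order.

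The central step is an estimate for the linearized smeared problem that is uniform in $\eps$, for arbitrary viscosity and density ratios (Proposition \ref{prop:uniform}). A direct energy estimate gives only a constant that is exponentially large in $1/\eps$. We avoid this by subtracting an explicit divergence free field which carries the jump of the velocity sensitivity. Compensating a viscosity jump by an auxiliary field is an idea of Fischer and Hensel \cite{FH}, who use it for weak-strong uniqueness with a sharp interface. Here the field has to be linear in the perturbation and compatible with the surface energy of all level sets of $\alpha$ at once. We also use three classical ideas: approximate solutions combined with linear stability \cite{dMS}, Strang's correctors for difference schemes \cite{Strang}, and the separation of low frequencies in the spirit of Schatz \cite{Schatz}.

We do not treat walls, general initial data, geometric interface reconstruction or compressive limiters. The range of $\beta$ for a scheme of given order and the restriction on the time step are not optimized.

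The paper is organized as follows. Section \ref{sec:2} contains the assumptions and the schemes. Section \ref{sec:3} proves the convergence theorem. We construct an approximate solution of the smeared problem in \ref{sec:31}, prove its linear stability in \ref{sec:32}, and pass to the discrete problem in \ref{sec:33}. Section \ref{sec:4} turns to optimization, with the convergence of minimizers in \ref{sec:41} and the counterexample in \ref{sec:42}.

\section{Volume-of-Fluid discretization}\label{sec:2}
Let $P$ be a closed ball in a finite dimensional space and let $c$ be smooth. We call a function piecewise smooth if it is $C^\infty$ in all variables, including $t$ and $p$, up to the interface from either side. Pressures have mean value zero, and $(\nabla u)_{ij}=\partial_ju_i$.

\begin{assumption}\label{ass}
\begin{itemize}
\item[a)] For $p\in P$, problem \eqref{P} has a solution such that $\Gamma(t;p)$, $(t,p)\in J\times P$, is a smooth family of embedded closed hypersurfaces and $u,q$ are piecewise smooth.
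\item[b)] $\Omega_1(0)$ is a finite union of balls and flat layers with disjoint closures, independent of $p$. There is $t_1>0$ with $c=0$ and $u=0$ for $t\le t_1$.
\end{itemize}
\end{assumption}

No smallness is required. Since $c$ may depend on $\alpha$, the assumption admits every piecewise smooth family $(u,q,\Gamma)$ that rests in such an equilibrium for $t\le t_1$ and satisfies $\Div u=0$ and the interface conditions. One takes $c=\alpha c_1+(1-\alpha)c_2$ with suitable smooth $c_1,c_2$.

We fix three smooth functions.
\begin{itemize}
\item The profile $H$ equals $1$ on $(-\infty,-1]$ and $0$ on $[1,\infty)$, and $H'<0$ on $(-1,1)$.
\item $G$ is nondecreasing, $G(0)=0$, $G(1)=1$, and $G'$ has compact support in $(0,1)$. It confines the surface force to mixed cells.
\item The regularized normal $\sn:\R^d\to\R^d$ satisfies $\sn(\xi)=\xi/|\xi|$ for $|\xi|\ge1$.
\end{itemize}
Let $r$ be the signed distance to $\Gamma_0$, positive in $\Omega_2(0)$. The smeared problem is
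\begin{equation}\label{smeared}
\begin{gathered}
\rho(\alpha)(\partial_tu+u\cdot\nabla u)-\Div(\mu(\alpha)Du)+\nabla q=c+\cC(\alpha),\qquad \Div u=0,\\
\partial_t\alpha+u\cdot\nabla\alpha=0,\qquad u(0)=0,\qquad\alpha(0)=H(r/\eps),
\end{gathered}
\end{equation}
with the continuum surface force $\cC(\alpha)=-\sigma\Div(\sn(\nabla\alpha))\nabla G(\alpha)$.

We discretize \eqref{smeared} on the staggered grid of \cite{HW}, where $1/h$ is an integer. The unknowns $\alpha,q$ are located at the cell centers $h\Z^d$, and $u_j$ at the faces $h(\Z^d+e_j/2)$. Let
\[
\delta_jf(x)=h^{-1}\bigl(f(x+\tfrac h2e_j)-f(x-\tfrac h2e_j)\bigr).
\]
Fix $m\ge1$. Let $I_jf(x)$ and $\partial_j^hf(x)$ be the value and the derivative at $x$ of the polynomial that interpolates $f$ at the points $x\pm(i-\frac12)he_j$, $1\le i\le m$. Both formulas have order $2m$. All these operators commute, $I_j$ is symmetric and $\partial_j^h$ is skew-symmetric. Moreover $\partial_j^h=R_j\delta_j$, where the symbol of $R_j$ is a partial sum of the series of $\arcsin(s)/s$, $|s|\le1$, and hence lies in $[1,\pi/2]$. For $m=1$ we have $\partial^h_j=\delta_j$, and $I_j$ is the mean of two values. The operator $\tilde\nabla$ with components $\partial_j^h\prod_{i\ne j}I_i$ maps cell centers to vertices and conversely.

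Let $\vartheta\ge0$, $I_{ij}=I_iI_j$ for $i\ne j$, and $I_{ii}=\Id$. The scheme reads
\begin{equation}\label{scheme}
\begin{aligned}
&\rho(I_i\alpha)\Bigl(\partial_tu_i+\sum_j\partial_j^h(I_iu_j\,I_ju_i)\Bigr)
-\sum_j\partial_j^h\bigl(\mu(I_{ij}\alpha)(\partial_j^hu_i+\partial_i^hu_j)\bigr)+\partial_i^hq\\
&\qquad=c_i(t,x,I_i\alpha,p)-\sigma K\bigl(I_i\kappa_h\,\partial_i^hG(\alpha)\bigr),
\qquad\kappa_h=\tilde\nabla\cdot\sn(\tilde\nabla\alpha),\\
&\partial_t\alpha+\sum_j\partial_j^h\bigl((Ku_j)I_j\alpha\bigr)+\vartheta h^{2m-1}\sum_j(-\delta_j^2)^m\alpha=0,\\
&\sum_j\partial_j^hu_j=0,\qquad u(0)=0,\qquad\alpha(0)=H(r/\eps).
\end{aligned}
\end{equation}
Here $K$ is either the identity or the orthogonal projection $\Pi$ onto the Fourier modes $e^{ik\cdot x}$ with $|k|\le\Lambda$. As in the immersed boundary method \cite{Peskin}, the same filter acts on the surface force and on the transporting velocity. The scheme conserves $\sum\alpha$. For $m=1$, $\vartheta>0$ and $K=\Id$, it transports $\alpha$ by the Lax-Friedrichs flux.

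As long as $\rho(I_i\alpha)>0$, elimination of the pressure turns \eqref{scheme} into a smooth system of ordinary differential equations. We denote its solution by $z_h=(u_h,q_h,\alpha_h)$. The discrete sensitivity $\partial_pz_h$ solves the linearized scheme. Time stepping is considered in Corollary \ref{cor:time}.

For smooth $\ell,\ell_0$ we consider the objective functional
\[
\cJ(p)=\int_J\int_\T\ell(t,x,u,\nabla u,q,\alpha,p)\,dx\,dt+\int_\T\ell_0(x,u(t_0),\alpha(t_0),p)\,dx .
\]
Its discrete version $\cJ_h$ is obtained by replacing $\int_\T$ with $h^d\sum$ over the cell centers, and $u_i$, $\partial_ju_i$, $q$, $\alpha$ with $I_iu_{h,i}$, $\partial_j^hI_jI_iu_{h,i}$, $q_h$, $\alpha_h$. The discrete sensitivity method, the discrete adjoint method and automatic differentiation all compute $\cJ_h'$.

\section{Convergence of the discrete sensitivities}\label{sec:3}
We will show the following result.

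\begin{theorem}\label{thm:main}
For every $l\ge1$ there is a number $N$, depending only on $l$, with the following property. Let Assumption \ref{ass} hold, let $\eps=h^\beta$, and assume one of
\begin{itemize}
\item[(U)] $K=\Id$, $m=1$, $\vartheta>0$, and $0<\beta<1/N$;
\item[(F)] $K=\Pi$, $\Lambda=h^{-\beta'}$, $m\ge1$, $\vartheta\ge0$, and
$0<\beta<\beta'<\dfrac{2m-1}{2m-1+N}$.
\end{itemize}
Then there are $h_0,C>0$ such that, for $h\le h_0$ and all $p\in P$, the solution of \eqref{scheme} exists on $J$ and is smooth in $p$. For $0\le j\le l$, $t\in J$ and $p\in P$ the following holds.
\begin{itemize}
\item[a)] $|\partial_p^j(\cJ_h-\cJ)|\le C\eps$.
\item[b)] At all grid points with distance at least $C\eps$ from $\Gamma(t;p)$,
\[
|\partial_p^j(u_h-u)|+|\partial_p^j(q_h-q)|\le C\eps .
\]
At all grid points, $|u_h-u|\le C\eps$ and $|\partial_pu_h|\le C$.
\item[c)] $h^d\sum|\partial_p\alpha_h|\le C$. If $\eta$ denotes the normal velocity of $\Gamma(t;p)$ with respect to $p$, then for every $\varphi\in C^\infty(\T)$
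\[
\Bigl|h^d\sum\varphi\,\partial_p\alpha_h-\int_{\Gamma(t;p)}\varphi\,\eta\,dS\Bigr|\le C_\varphi\,\eps .
\]
\end{itemize}
\end{theorem}

\begin{remark}
Every $\beta\in(0,1)$ is admissible in (F) if $m$ is large. By b), the error of $\partial_pu_h$ in the discrete $L_s$-norm is $O(\eps^{1/s})$ for $1\le s<\infty$, uniformly in time. By c), $\partial_p\alpha_h$ converges weakly$^*$ to the measure $\eta\,dS$. These correspond to the topologies in which $u$ and $\alpha$ are differentiated in \cite{DHUU}.
\end{remark}

In the proofs, $C$ and $c_0>0$ are constants independent of $h,\eps,t,p$. The letter $M$ denotes exponents that may grow from line to line but are absolute. In particular, they depend neither on $m$ nor on the order of differentiation. A function is $O(\eps^\infty)$ if it and all its derivatives are $O(\eps^k)$ for every $k$.

\subsection{Approximate solution of the smeared problem}\label{sec:31}
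We use Lagrangian coordinates $x=X(t,\hat x,p)$ and set $F=\hat\nabla X$. A dot denotes the time derivative at fixed $\hat x$, which is $D_t=\partial_t+u\cdot\nabla$ in physical coordinates. In a fixed collar of $\Gamma_0$ we write
\[
\hat x=y+r\nu_0(y),\quad y\in\Gamma_0,\qquad\zeta=r/\eps .
\]
The surfaces $r=\text{const}$ and their images under $X$ are called leaves. Let
\[
\sP=\bigl(\mu(\dot FF^{-1}+(\dot FF^{-1})^\top)-Q\,\Id\bigr)\cof F,\qquad
A=(\cof F)\nu_0,\qquad\cK(X)=\kappa A,
\]
where $Q=q\circ X$ and $\kappa$ is the curvature of the image leaf. Both $A$ and $\cK(X)$ contain only derivatives of $X$ along the leaves. Put
\[
\gamma=-(G\circ H)'\ge0,\qquad g=\eps^{-1}\gamma(\zeta),\qquad\text{so that }\int g\,dr=1 .
\]
Then \eqref{smeared} takes the form $\alpha=H(\zeta)$ and
\begin{equation}\label{lagr}
\rho\ddot X-\Div_{\hat x}\sP-c=\sigma g\,\cK(X),\qquad\det F=1 .
\end{equation}
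Let $X_0$ be the flow of the solution of \eqref{P} and $Q_0=q\circ X_0$. For $(X_0,Q_0)$ and $\alpha=1_{\Omega_1(0)}$, the four expressions
\begin{equation}\label{four}
\rho\ddot X-\Div_{\hat x}\sP-c,\qquad\det F-1,\qquad[X],\qquad[\sP\nu_0]+\sigma\cK(X^-)
\end{equation}
vanish, the first two in $\T\setminus\Gamma_0$ and the last two on $\Gamma_0$.

\begin{lemma}\label{lem:sharp}
Let $f,f_d$ be piecewise smooth, let $g_0,g_1$ be smooth on $J\times\Gamma_0\times P$, and let all of them vanish for $t\le t_1$. Then there are piecewise smooth $(\xi,\delta Q)$ and a smooth $\lambda(t,p)$, vanishing for $t\le t_1$, such that the derivatives of \eqref{four} at $(X_0,Q_0)$ in direction $(\xi,\delta Q)$ equal $f$, $f_d+\lambda$, $g_0$, $g_1$.
\end{lemma}

\begin{proof}
We regard all functions as functions of $x=X_0(t,\hat x,p)$. The derivative of $\det F$ is then $\Div\xi$. Choose a piecewise smooth $\xi'$ with $[\xi']=g_0$ that vanishes for $t\le t_1$. Solve $\Delta\Phi=f_d+\lambda-\Div\xi'$ on $\T$, where the divergence is taken in each phase and $\lambda$ makes the mean value zero. Then $\nabla\Phi$ is continuous and piecewise smooth. After subtracting $\xi'+\nabla\Phi$, we have to find a continuous divergence free $\xi$ for modified $f,g_1$.

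Set $v=D_t\xi-\xi\cdot\nabla u$, $\pi=\delta Q-\xi\cdot\nabla q$ and $\eta=\xi\cdot\nu$. The remaining bulk terms with $\xi$ form the derivative of the momentum equation of \eqref{P} in direction $\xi$. The interface terms with the tangential part of $\xi$ form a tangential derivative of the stress condition. Both vanish, and we obtain
\begin{equation}\label{linsharp}
\begin{gathered}
\rho(D_tv+v\cdot\nabla u)-\Div S(v,\pi)=f,\qquad\Div v=0,\qquad[v]=-\eta[\partial_\nu u],\\
[S(v,\pi)\nu]+\sigma(\Delta_\Gamma\eta)\nu+B_\Gamma\eta=g_1/|A|,\qquad
D_t\eta-v\cdot\nu=(\nu\cdot\partial_\nu u)\eta .
\end{gathered}
\end{equation}
Here $B_\Gamma$ is a first order operator on $\Gamma$ with smooth coefficients. The jump $[\partial_\nu u]$ is tangential, since $[u]=0$ and $\Div u=0$.

We use \cite[Thm.~3.1]{KPW}. For a fixed smooth interface, $s>d+2$, a smooth field $b$ and zero initial values, it gives a unique solution with $\Div v=0$ for prescribed
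\begin{align*}
\rho\partial_tv-\Div S(v,\pi)&\in L_s(L_s),\\
[S(v,\pi)\nu]+\sigma(\Delta_\Gamma\eta)\nu&\in W_s^{1/2-1/(2s)}(L_s)\cap L_s(W_s^{1-1/s}),\\
[v]\ \text{(tangential)},\quad\partial_t\eta-v\cdot\nu+b\cdot\nabla_\Gamma\eta&\in W_s^{1-1/(2s)}(L_s)\cap L_s(W_s^{2-1/s})
\end{align*}
with vanishing time traces. The solution depends continuously on the data. It satisfies $v\in H^1_s(L_s)\cap L_s(H_s^2)$ and $\nabla\pi\in L_s(L_s)$ in each phase, $[\pi]$ lies in the space of the stress datum, and
\[
\eta\in W_s^{2-1/(2s)}(L_s)\cap H_s^1(W_s^{2-1/s})\cap L_s(W_s^{3-1/s}).
\]
The theorem is stated for a bounded domain. Its proof by localization applies to $\T$, where the boundary charts are absent.

Near a time $t_*$ we map $\Gamma(t)$ to $\Gamma(t_*)$ by smooth diffeomorphisms that equal the identity at $t_*$. We transform $v$ by the Piola transform, which preserves $\Div v=0$ and tangential jumps. The top order coefficients then differ from those above by $O(|t-t_*|)$. The other terms, including $\eta[\partial_\nu u]$ and $B_\Gamma\eta$, are of lower order. A Neumann series solves \eqref{linsharp} on short intervals, and hence on $J$. Difference quotients in $t$, in $p$ and along smooth vector fields tangent to the interface solve systems of the same type. So all these derivatives have the regularity above. The bulk equations express $\partial_\nu(v\cdot\nu)$, $\partial_\nu\pi$ and $\partial_\nu^2v$ by terms with fewer normal derivatives. By induction, the solution is piecewise smooth.

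Finally, define $\xi$ in each phase by $D_t\xi=v+\xi\cdot\nabla u$, $\xi(0)=0$. Then $D_t\Div\xi=0$. The function $\xi^-\cdot\nu$ solves the same equation as $\eta$, so it equals $\eta$. This gives $D_t[\xi]=[\xi]\cdot\nabla u^+$ and thus $[\xi]=0$. We set $\delta Q=\pi+\xi\cdot\nabla q$.
\end{proof}

Let $\Sigma_\eps=\{|r|\le3\eps\}$. A family of smooth functions of $(t,\hat x,p)$ belongs to $\cB^0$ if, uniformly in $\eps$, its derivatives of every order $\ge0$ are bounded outside $\Sigma_\eps$, and those with respect to $(t,y,\zeta,p)$ are bounded in $\Sigma_\eps$. We write $f\in\cB^1$ if $f,\hat\nabla f\in\cB^0$. Both classes are closed under products, smooth compositions and derivatives in $t,y,p$.

\begin{proposition}\label{prop:approx}
For small $\eps$ there are smooth $X^\eps,Q^\eps$ that solve \eqref{lagr} up to $O(\eps^\infty)$, with $X^\eps=\hat x$ for $t\le t_1$, $X^\eps-\hat x\in\cB^1$ and $Q^\eps\in\cB^0$. Outside $\Sigma_\eps$, the differences $X^\eps-X_0$, $Q^\eps-Q_0$ and all their derivatives are $O(\eps)$.
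\end{proposition}

\begin{proof}
We first relax the constraint to $\det F=1+\lambda(t,p)$. In the collar let $W=\partial_rX$, so that $F=\nabla_TX+W\otimes\nu_0$, where the index $T$ refers to derivatives along $r=\text{const}$. With the traction $T$ as an additional unknown, \eqref{lagr} becomes
\begin{gather}
\partial_\zeta X=\eps W,\qquad
\partial_\zeta T=-\sigma\gamma(\zeta)\cK(X)+\eps(\rho\ddot X-\Div_T\sP-c),\label{in1}\\
T=\sP\nu_0,\qquad A\cdot W=1+\lambda .\label{in2}
\end{gather}
For given $X,T,\lambda$, the equations \eqref{in2} determine $W$ and $Q$, separately for each $\zeta$. Indeed, $F^{-1}=(\cof F)^\top/(1+\lambda)$ is affine in $W$ and $F^{-\top}\nu_0=A/(1+\lambda)$. Hence
\[
T=\frac{\mu}{1+\lambda}\bigl(|A|^2\dot W+(A\cdot\dot W)A\bigr)-QA+(\text{terms affine in }W).
\]
The part orthogonal to $A$, together with $A\cdot\dot W=\dot\lambda-\dot A\cdot W$, is a linear differential equation for $W$ with $W(0)=\nu_0$. The part parallel to $A$ gives $Q$. For formal power series in $\eps$, the coefficients of $W,Q$ of order $k$ are thus uniquely determined by those of $X,T,\lambda$ of order at most $k$.

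We construct an outer series $\sum\eps^k(X_k,Q_k,\lambda_k)$, with $\lambda_0=0$ and piecewise smooth coefficients, that formally solves the relaxed equations with $g=0$ in each phase. Taylor expansion at $r=0\pm$ and the substitution $r=\eps\zeta$ turn it into two series $(X^\pm,T^\pm,W^\pm,Q^\pm)$ whose coefficients are polynomials in $\zeta$. Simultaneously we construct an inner series $\sum\eps^k(\bar X_k,\bar T_k,\bar W_k,\bar Q_k)$, smooth in $(t,y,\zeta,p)$, that solves \eqref{in1}, \eqref{in2} and agrees with these two series for $\pm\zeta\ge1$.

For $k=0$ take $\bar X_0=X_0|_{\Gamma_0}$ and $\bar T_0=T_0^--\sigma\cK(X_0)\int_{-1}^\zeta\gamma$. They match because \eqref{four} vanishes. Then $\bar W_0,\bar Q_0$ match by uniqueness in \eqref{in2}.

Let all terms of order less than $k$ be known. At order $k$, \eqref{in1} reads
\[
\partial_\zeta\bar X_k=\bar W_{k-1},\qquad
\partial_\zeta\bar T_k=-\sigma\gamma\,\cK'(X_0)\bar X_k+\text{known terms}.
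\]
The coefficients of $X^\pm,T^\pm$ of order $k$ are the traces of $X_k$ and of the linearized traction of $(X_k,Q_k)$, plus known polynomials. For $\pm\zeta\ge1$ they solve the same two equations for any choice of $(X_k,Q_k)$, since there $\gamma=0$ and the lower orders match. We integrate from $\zeta=-1$, starting with the values of $X^-,T^-$. The result matches for $\zeta\ge1$ if it matches at $\zeta=1$. This prescribes the derivatives of the last two expressions in \eqref{four} in direction $(X_k,Q_k)$. The outer equations of order $k$ prescribe the derivatives of the first two, up to $\lambda_k$.

For $t\le t_1$ we have inductively $X=\hat x$, a locally constant outer pressure, and an inner pressure that depends only on $\zeta$ on each component of $\Gamma_0$. So the data vanish for $t\le t_1$, except that $g_1$ is a constant multiple of $\nu_0$ on each sphere. We remove this part by a pressure that is constant in each ball and zero elsewhere. Now Lemma \ref{lem:sharp} provides $(X_k,Q_k,\lambda_k)$. Then \eqref{in2} gives $\bar W_k,\bar Q_k$, which match by uniqueness. This completes the induction.

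We sum both series by Borel's lemma, multiplying the $k$-th term by a cutoff in $\eps$. For $1\le|\zeta|\le3$ the two sums differ by $O(\eps^\infty)$, and we glue them there by a cutoff in $\zeta$. The stated bounds hold because $\bar X_0$ does not depend on $\zeta$. Finally, $\int_\T\det F\,d\hat x=1$ because $X^\eps-\hat x$ is periodic. Hence $\lambda=O(\eps^\infty)$.
\end{proof}

The map $X^\eps(t,\cdot,p)$ is a local diffeomorphism of $\T$ of degree one. It is therefore a diffeomorphism, and it is bi-Lipschitz uniformly in $\eps$. We use it to identify functions of $\hat x$ and of $x$, and define
\[
z^\eps=(u^\eps,q^\eps,\alpha^\eps)=(\dot X^\eps,Q^\eps,H(\zeta))\circ(X^\eps)^{-1}.
\]
We subtract the mean value of $q^\eps$, which is $O(\eps)$ with all its derivatives. Then $D_t\alpha^\eps=0$, and the other equations of \eqref{smeared} hold up to $O(\eps^\infty)$. The derivatives of order $j$ in $(t,x,p)$ of $z^\eps$ and of $\nabla u^\eps$ are $O(\eps^{-j})$.

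\subsection{Stability of the linearized smeared problem}\label{sec:32}
In this subsection we omit the index $\eps$. We assume that $K=\Id$, or that $K=\Pi$ with $\Lambda=\eps^{-\beta'/\beta}$ and $\beta'>\beta$. For $\delta z=(v,\pi,a)$ with $\Div v=0$, $v(0)=0$ and $a(0)=0$ let
\[
L\,\delta z=\begin{pmatrix}
\rho(D_tv+v\cdot\nabla u)-\Div(\mu Dv+\mu'a\,Du)+\nabla\pi+a\,b_0-K\cC'(\alpha)a\\
D_ta+Kv\cdot\nabla\alpha
\end{pmatrix}.
\]
The coefficient $b_0=\rho'D_tu-\partial_\alpha c$ is bounded.

\begin{proposition}\label{prop:uniform}
If $L\,\delta z=(f,0)$, then
\[
\|v\|_{L_\infty(L_2)}+\eps\|\nabla v\|_{L_2(L_2)}\le C\|f\|_{L_2(H^{-1})}
\]
with $C$ independent of $\eps$.
\end{proposition}

\begin{proof}
\emph{Step 1: the displacement.} Let $\phi=r\circ X^{-1}$, $n=\nabla\phi/|\nabla\phi|$ and $e=\nabla\phi/|\nabla\phi|^2$ in the collar. The index $\tau$ refers to parts and derivatives tangential to the leaves. Since $\nabla\phi=A/\det F\in\cB^1$, the operator $\nabla_\tau$ is a combination of $y$-derivatives with coefficients in $\cB^1$, and $u,n,e,\kappa\in\cB^1$. We write $\|\cdot\|$ for the norm of $L_2(\T)$ and $|\cdot|_j$ for the norm of $H^j(\Gamma_0)$. By the trace theorem,
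\begin{equation}\label{trace}
\sup_r|\varphi(\cdot,r)|_0+\eps^{-1/2}\|\varphi\|_{L_2(\Sigma_\eps)}\le C\|\varphi\|_{H^1}.
\end{equation}
Define $\psi$ in the collar by $D_t\psi=-Kv\cdot\nabla\phi$, $\psi(0)=0$. Then
\[
a=\eps^{-1}H'(\zeta)\psi=\psi\,e\cdot\nabla\alpha .
\]
With a cutoff $\chi(r)$ that is supported in the collar and equals $1$ near $0$, let
\[
\bar\psi(t,y)=\int g\,\psi\,dr,\qquad
\Psi=\chi(r)\exp(\varrho^2\Delta_{\Gamma_0})\bar\psi,\qquad\varrho=(r^2+\eps^2)^{1/2}.
\]
The smoothing estimates of the heat semigroup give, for each $r$ and $j\ge0$,
\begin{equation}\label{heat}
|\hat\nabla^j\Psi|_0\le C_j\varrho^{-j}|\bar\psi|_0,\qquad
|\hat\nabla^{j+1}\Psi|_0\le C_j\varrho^{-j}|\bar\psi|_1 .
\end{equation}
They also give $|\Psi-\bar\psi|_0\le C\eps|\bar\psi|_1$ for $|r|\le3\eps$.

\emph{Step 2: the compensating field.} Let $s=e\cdot\nabla u\in\cB^0$. Its normal part lies in $\cB^1$, because $|\nabla\phi|\,s\cdot n=\Div u-\Div_\tau u$. The field $\hat s=(\det F)F^{-1}s_\tau$ is orthogonal to $\nu_0$. So is $b=\int_0^r\hat s\,dr'$, which lies in $\cB^1$ and vanishes at $r=0$. Define
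\[
\hat w_i=\sum_j\hat\partial_j\bigl(\Psi(b_i\nu_{0,j}-\nu_{0,i}b_j)\bigr),\qquad w=F\hat w/\det F .
\]
By antisymmetry and the Piola identity, $\Div w=0$. Expanding,
\[
\hat w=\Psi\hat s+b\,(\partial_r\Psi+\Psi\Div_T\nu_0)-\nu_0(b\cdot\nabla_T\Psi+\Psi\Div_Tb)-\Psi\,b\cdot\nabla_T\nu_0 .
\]
The product of a function in $\cB^0$ and a function in $\cB^1$ that vanishes at $r=0$ lies in $\cB^1$. Therefore
\[
w=\Psi s_\tau+\mathsf k_0\Psi+\mathsf k_1\hat\nabla\Psi,\qquad\mathsf k_0,\mathsf k_1\in\cB^1,\quad\mathsf k_i|_{r=0}=0 .
\]
The $\mathsf k_i$ and their derivatives in $t,y$ are $O(|r|)$, and $s_\tau\cdot\nabla\phi=0$. Hence \eqref{heat} yields
\begin{gather}
\|w-\Psi s\|_{H^1}\le C|\bar\psi|_1,\qquad\|D_tw\|\le C(|\bar\psi|_0+|\partial_t\bar\psi|_0),\label{w1}\\
\|w\cdot\nabla\phi\|_{H^1}+\sup_r|\nabla_\tau(w\cdot\nabla\phi)|_0\le C|\bar\psi|_1,\label{w2}
\end{gather}
and $\|w\|_{H^j}\le C_j\eps^{-j}|\bar\psi|_0$ for all $j$. In the filtered case we get $\|w-Kw\|_{H^2}\le C_j\Lambda^2(\eps\Lambda)^{-j}|\bar\psi|_0\le C|\bar\psi|_0$ for large $j$. Thus \eqref{w2} also holds for $Kw$ in the collar.

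\emph{Step 3: the energy.} Let $\tilde v=v-w$ and
\[
E=\frac12\int\rho|\tilde v|^2+E_\sigma+|\bar\psi|_0^2+\|\partial_r\psi\|^2_{L_2(\Sigma_\eps)},\qquad
E_\sigma=\frac\sigma2\int\frac g{|\nabla\phi|}|\nabla_\tau\psi|^2 .
\]
Jensen's inequality, Poincar\'e's inequality in $r$ and Step 1 give
\begin{equation}\label{Econtrol}
|\bar\psi|_1+\eps^{-1/2}\|\psi\|_{L_2(\Sigma_\eps)}+\eps^{-1}\|\psi-\Psi\|_{L_2(\Sigma_\eps)}\le CE^{1/2}.
\end{equation}
We denote by $\cR$ any term bounded by $CE^{1/2}(E^{1/2}+\|\nabla\tilde v\|)$.

By \eqref{w2}, the $H^1$-norm of $D_t\psi=-(K\tilde v+Kw)\cdot\nabla\phi$ is at most $C(E^{1/2}+\|\nabla\tilde v\|)$. By \eqref{trace}, the same bound holds for $|\partial_t\bar\psi|_0$. So the time derivatives of the last two terms of $E$ are of type $\cR$.

We test the momentum equation with $\tilde v$. Since $D_t\rho=0$, it follows from \eqref{trace}, \eqref{w1} and \eqref{Econtrol} that
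\[
\int\bigl(\rho(D_tv+v\cdot\nabla u)+\nabla\pi+a\,b_0\bigr)\cdot\tilde v
=\frac d{dt}\,\frac12\int\rho|\tilde v|^2+\cR .
\]

\emph{Step 4: surface tension.} We have $\cC(\alpha)=\sigma\kappa g\nabla\phi$. Varying $\phi$ in direction $\psi$ gives
\[
\cC'(\alpha)a=-\sigma\Div\bigl(\nabla_\tau\psi/|\nabla\phi|\bigr)g\nabla\phi+\sigma\kappa\nabla(g\psi).
\]
As $\nabla_\tau g=0$ and $\Div K\tilde v=0$,
\[
\int K\cC'(\alpha)a\cdot\tilde v
=\sigma\int\frac g{|\nabla\phi|}\nabla_\tau\psi\cdot\nabla_\tau(K\tilde v\cdot\nabla\phi)
-\sigma\int g\psi\,K\tilde v\cdot\nabla\kappa .
\]
The last integral is of type $\cR$ by \eqref{trace} and \eqref{Econtrol}. In the first one we insert $K\tilde v\cdot\nabla\phi=-D_t\psi-Kw\cdot\nabla\phi$. The part with $Kw$ is of type $\cR$ by \eqref{w2}. In Lagrangian coordinates, $E_\sigma$ is the integral of $g(r)$ times a quadratic form in $\nabla_y\psi$ that is uniformly positive and has a bounded time derivative. Hence
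\[
\int K\cC'(\alpha)a\cdot\tilde v=-\frac d{dt}E_\sigma+\cR .
\]

\emph{Step 5: viscosity.} Let $\sS=e\cdot\nabla(\mu Du)$. The difference $Ds-e\cdot\nabla Du$ is bounded, and $\mu'a=\psi\,e\cdot\nabla\mu$. So \eqref{w1} and \eqref{Econtrol} show that
\[
\|\mu Dw+\mu'a\,Du-\Psi\sS\|\le CE^{1/2}.
\]
The matrix $\sS$ is bounded outside $\Sigma_\eps$, and $\eps\sS\in\cB^0$. The momentum equation for $z^\eps$ gives
\[
|\nabla\phi|\,\sS n=\nabla q+\rho D_tu-c-\sigma\kappa g\nabla\phi-\Div_\tau(\mu Du)+O(\eps^\infty).
\]
Since $q\in\cB^0$, the tangential part of $\sS n$ is bounded. With $n\cdot\partial_n\tilde v=-\Div_\tau\tilde v$ we obtain
\[
\sS:\nabla\tilde v=\sS:\nabla_\tau\tilde v-(n\cdot\sS n)\Div_\tau\tilde v+O(|\nabla\tilde v|).
\]
The large coefficients thus multiply only tangential derivatives. We integrate these by parts on each leaf in $\Sigma_\eps$ and use \eqref{trace}, \eqref{heat}:
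\[
\Bigl|\int\Psi\sS:\nabla\tilde v\Bigr|
\le\frac C\eps\int_{\Sigma_\eps}(|\Psi|+|\nabla_\tau\Psi|)|\tilde v|+C\|\Psi\|\|\nabla\tilde v\|
\le C|\bar\psi|_1\|\tilde v\|_{H^1}.
\]
This is of type $\cR$. Finally, $\int\mu D\tilde v:\nabla\tilde v\ge\min(\mu_1,\mu_2)\|\nabla\tilde v\|^2$.

Together, Steps 3--5 give $E'+c_0\|\nabla\tilde v\|^2\le CE+C\|f\|_{H^{-1}}^2$ with $E(0)=0$. The assertion follows from Gronwall's lemma and $\|w\|+\eps\|\nabla w\|\le C|\bar\psi|_0$.
\end{proof}

We also need bounds for all derivatives. For $B>0$ we write $f\prec B$ if
\[
\|\nabla^jf\|_{L_\infty(J\times\T)}\le C_j\Lambda^jB\qquad\text{for all }j\ge0 .
\]
For triples, $(v,\pi,a)\prec B$ means that $v,\partial_tv,\pi,a,\partial_ta\prec B$. In implications between such bounds, the constants of the conclusion depend on the functions only through the constants of the hypothesis.

\begin{lemma}\label{lem:reg}
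There is an absolute exponent $M_0\ge4$ with the following property. If $K=\Id$, set $\Lambda=\eps^{-M_0}$. Then, for both choices of $K$, the equation $L\,\delta z=f$ with $f\prec1$ has a unique solution, and $\delta z\prec\Lambda^M$.
\end{lemma}

\begin{proof}
Let $f=(f_v,f_a)$. The transport equation maps $v\in L_2(H^{j+1})$ to $a\in L_\infty(H^{j+1})$, and $a$ enters the Stokes system with at most two derivatives. For fixed $\eps$, a contraction argument on short time intervals therefore gives a unique solution in Sobolev spaces of every order.

Solve $D_ta_0=f_a$, $a_0(0)=0$. Since $u$ is uniformly Lipschitz, $\|a_0\|_{L_\infty(H^1)}\le C\|f_a\|_{L_2(H^1)}$. Proposition \ref{prop:uniform} for $(v,\pi,a-a_0)$ and the equations give
\begin{equation}\label{poly}
\|v\|_{L_2(H^1)}+\|\partial_tv\|_{L_2(H^{-1})}+\|a\|_{L_\infty(H^1)}
\le C\eps^{-M}\bigl(\|f_v\|_{L_2(H^{-1})}+\|f_a\|_{L_2(H^1)}\bigr).
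\end{equation}
To estimate $\partial_tv$ here, we decompose a test function as $\rho\varphi+\nabla\Phi$ with $\Div\varphi=0$, which costs a fixed power of $1/\eps$ in $H^1$.

Let $H^j_\Lambda$ carry the norm $\sum_{i\le j}\Lambda^{-i}\|\nabla^i\cdot\|$. Write the momentum equation as $\rho\partial_tv+\nabla\pi=\tilde f$. Testing its derivatives with those of $\partial_tv$ gives, by induction and at each time,
\begin{equation}\label{dtv}
\|\partial_tv\|_{H^j_\Lambda}+\|\nabla\pi\|_{H^j_\Lambda}\le C_j\|\tilde f\|_{H^j_\Lambda}.
\end{equation}
We claim that for all $j$
\begin{equation}\label{claim}
\|v\|_{L_2(H^j_\Lambda)}+\|a\|_{L_\infty(H^j_\Lambda)}\le C_j\Lambda^M .
\end{equation}

Let $K=\Pi$. Then $\|\Pi v\|_{H^j_\Lambda}\le C_j\|v\|$. Moreover $|\nabla^iu|\le C_i\Lambda^{i-1}$ for $i\ge1$, so transport by $u$ is uniformly bounded on $H^j_\Lambda$. With \eqref{poly} this proves the claim for $a$. Now $v$ solves a Stokes system whose right hand side is $O(\Lambda^M)$ in each $H^j_\Lambda$. In the variables $\Lambda x$, $\Lambda^2t$, its coefficients have bounded derivatives of all orders. Testing the differentiated system with derivatives of $v$ gives, in these variables,
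\[
\|v\|^2_{L_2(H^{j+2})}\le C_j\bigl(\Lambda^{M}+\|v\|^2_{L_2(H^{j+1})}+\|\partial_tv\|_{L_2(H^j)}\|v\|_{L_2(H^{j+1})}\bigr).
\]
The constant depends neither on the period nor on the length of the time interval. We absorb the last term by \eqref{dtv}. Induction, starting from \eqref{poly}, gives the claim for $v$.

Let $K=\Id$. We write the system in the coordinates $\hat x$ for $\hat v=(\det F)F^{-1}v$, and multiply the momentum equation by $F^\top$. The constraint is then $\Div_{\hat x}\hat v=0$, the pressure term is $\hat\nabla\pi$, and the transport equation contains no spatial derivative of $a$. The estimate \eqref{poly} persists with a larger $M$. If we differentiate the coefficients $i\ge1$ times, we obtain an operator of norm at most $C_i\eps^{-M-i}$ from the solution space to the data space of \eqref{poly}. We apply \eqref{poly} inductively to the derivatives of $(\hat v,\pi,a)$. Each derivative costs at most a factor $\eps^{-2M-1}$. This proves \eqref{claim} for $M_0\ge2M+1$.

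By \eqref{claim} and \eqref{dtv}, $\partial_tv$ is $O(\Lambda^M)$ in each $L_2(H^j_\Lambda)$. So $v$ is $O(\Lambda^M)$ in each $L_\infty(H^j_\Lambda)$. Then \eqref{dtv} and the transport equation give the same for $\partial_tv$, $\pi$ and $\partial_ta$. Sobolev's embedding costs one more fixed power of $\Lambda$.
\end{proof}

\subsection{Results for the discrete problem}\label{sec:33}
In case (U) we set $\Lambda=\eps^{-M_0}$. There $\Lambda$ and $\Pi$ occur only in the analysis. In both cases let
\[
\omega=(h\Lambda)^{2m-1}.
\]
Given any $N'$, the hypotheses (U) and (F) with $N=M_0(N'+1)$ imply
\begin{equation}\label{small}
\omega\Lambda^{N'}\le h^\theta\qquad\text{for some }\theta>0 .
\end{equation}
We assume \eqref{small} with $N'$ larger than finitely many exponents that appear below. These depend only on $l$.

The formulas in \eqref{scheme} also make sense for functions defined on all of $\T$. We have $\partial_j^h=\mathcal M_j\partial_j$, where $\mathcal M_j$ is $R_j$ composed with the average over a centered interval of length $h$ in direction $e_j$. Let $(\mathcal A_hu)_j=\prod_{i\ne j}\mathcal M_iu_j$. Then $\Div u=0$ implies $\sum_j\partial_j^h(\mathcal A_hu)_j=0$. For $z=(u,q,\alpha)$ on $\T$ with $\Div u=0$, let $\cF_h(z)$ be the residual of the momentum and transport equations of \eqref{scheme} at $(\mathcal A_hu,q,\alpha)$. Let $z_0$ be $z^\eps$ with $u^\eps$ replaced by its divergence free part. This is a change of $O(\eps^\infty)$.

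\begin{lemma}\label{lem:cons}
We have $\cF_h(z_0)\prec\omega\Lambda^M$. If $z-z_0\prec B\le\Lambda^{-M}$ and $\delta z\prec1$, then
\[
(\cF_h'(z)-L)\,\delta z\prec(\omega+B)\Lambda^M .
\]
\end{lemma}

\begin{proof}
The surface force and its variations vanish unless $\alpha^\eps$ lies in a fixed compact subset of $(0,1)$. On the stencil of such a point, $\eps|\tilde\nabla\alpha|$ is bounded from above and below. So we may replace $\sn(\tilde\nabla\alpha)$ by a fixed smooth function of $\eps\tilde\nabla\alpha$.

Then $\cF_h$ is built from a fixed number of the following operations: products, smooth functions of quantities $\prec1$, one time derivative, the difference and averaging operators, and $K$. For $f\prec1$, Taylor's formula gives
\[
(I_j-\Id)f,\ (\mathcal M_j-\Id)f\prec\omega,\qquad
(\partial_j^h-\partial_j)f,\ h^{2m-1}\delta_j^{2m}f\prec\omega\Lambda .
\]
Moreover $\Pi f\prec\Lambda^{d/2}$. Hence $\cF_h''(z)$ is $O(\Lambda^M)$ on arguments $\prec1$. Replacing the discrete operators by the continuous ones changes $\cF_h(z_0)$ and $\cF_h'(z_0)\delta z$ by terms $\prec\omega\Lambda^M$. The resulting expressions are $0$ and $L\,\delta z$ up to $O(\eps^\infty)$. Here we use Proposition \ref{prop:approx} and the fact that $\Id-K$ maps $u^\eps$ and $\cC(\alpha^\eps)$ to $O(\eps^\infty)$.
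\end{proof}

\begin{proposition}\label{prop:strang}
For every $k$ there is $z_k$ with divergence free velocity and the initial values of \eqref{smeared} such that
\[
\cF_h(z_k)\prec h^{k\theta},\qquad\partial_p^i(z_k-z^\eps)\prec\omega\Lambda^{M(i+1)}\quad\text{for all }i\ge0 .
\]
The exponent $M$ does not depend on $k$.
\end{proposition}

\begin{proof}
Fix $M$ as in Lemmas \ref{lem:reg} and \ref{lem:cons}, and put $z_{k+1}=z_k-L^{-1}\cF_h(z_k)$. Then
\[
\cF_h(z_{k+1})=\int_0^1\bigl(L-\cF_h'(z_k+s(z_{k+1}-z_k))\bigr)L^{-1}\cF_h(z_k)\,ds .
\]
By induction, $\cF_h(z_k)\prec\omega\Lambda^M(\omega\Lambda^{4M})^k$ and $z_k-z_0\prec\omega\Lambda^{2M}$.

We may assume that $(\partial_p^iL)\delta z\prec\Lambda^{M+i}$ for $\delta z\prec1$. Since $\partial_pL^{-1}=-L^{-1}(\partial_pL)L^{-1}$, Lemma \ref{lem:reg} remains true if the relation $\prec$ is also required of all derivatives $(\Lambda^{-2M-1}\partial_p)^i$. The same holds for Lemma \ref{lem:cons} by the product and chain rules. Repeating the induction gives the bounds for $\partial_p^i$.
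\end{proof}

Let $Z=(\mathcal A_hu_k,q_k,\alpha_k)$. Its restriction to the grid is discretely divergence free. For $f\prec\Lambda^M$, the filter on the grid and the filter on $\T$ differ only through Fourier coefficients of frequency at least $1/h$. Their sum is $O(\eps^\infty)$, since $h\Lambda$ is a positive power of $h$. The same applies to mean values. So $Z$, with its pressure normalized on the grid, solves \eqref{scheme} up to $O(h^{k\theta})$.

Let $L_h$ be the linearization of \eqref{scheme} at $Z$. It acts on the space $\mathcal X_h$ of time dependent grid functions $(v,\pi,a)$ with discretely divergence free $v$, mean-free $\pi$, and $v(0)=0$, $a(0)=0$. We give $\mathcal X_h$ the maximum norm of $v,\partial_tv,\pi,a,\partial_ta$.

\begin{proposition}\label{prop:discstab}
For small $h$, the operator $L_h:\mathcal X_h\to L_\infty$ is invertible, and $\|L_h^{-1}\|\le Ch^{-M}$.
\end{proposition}

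\begin{proof}
We write $Z=(u,q,\alpha)$. In this proof, $(\cdot,\cdot)$ and $\|\cdot\|$ refer to the discrete $L_2$-space, $\nabla_h=(\delta_j)_j$ and $\|a\|_1=\|a\|+\|\nabla_ha\|$. Let
\[
\|f\|_Y=\sup_t\bigl(\|f_v\|+\|f_a\|_1\bigr).
\]
By Proposition \ref{prop:strang} and \eqref{small}, $Z-z^\eps\to0$ in $C^3(\T)$, and $u$, $Ku$ are uniformly Lipschitz. We split $L_h\delta z=L_h^0\delta z+B_h\Pi v$, where
\[
B_h\Pi v=\Bigl(0,\sum_j\partial_j^h((\Pi v_j)I_j\alpha)\Bigr)\ \text{ in case (F)},\qquad
B_h\Pi v=(-\Lambda^2\Pi v,0)\ \text{ in case (U)} .
\]
We first show that $L_h^0\delta z=f$ implies
\begin{equation}\label{L0}
\sup_t\bigl(\|v\|+\|a\|_1\bigr)\le C\Lambda^M\|f\|_Y .
\end{equation}

\emph{Step 1: the momentum equation.} We test with $v$. The pressure drops out. Summation by parts gives $\sum_{i,j}\|\partial_j^hv_i+\partial_i^hv_j\|^2=2\sum_{i,j}\|\partial_j^hv_i\|^2$, so the viscous term controls $\|\nabla_hv\|^2$. The convective terms are at most $C\|v\|\|v\|_1$. The same bound holds for $(\partial_t\rho\,v,v)$, because $\partial_t\alpha$ is a discrete divergence of a bounded field up to a bounded residual. Hence
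\begin{equation}\label{kin}
\frac d{dt}\,\frac12(\rho v,v)+c_0\|\nabla_hv\|^2\le C\|v\|^2+(f_v,v)+(\text{terms with }a,\,v).
\end{equation}
In case (U) the left hand side also contains $\Lambda^2\|\Pi v\|^2$.

\emph{Step 2: case (F).} The equation for $a$ in $L_h^0$ does not contain $v$. The operator $a\mapsto\partial_j^h((Ku_j)I_ja)$ equals $(Ku_j)\partial_j^hI_j$ plus a stencil with bounded coefficients whose gradients are $O(\Lambda)$. As $\partial_j^hI_j$ is skew-symmetric and $Ku$ is Lipschitz, its symmetric part is bounded. The dissipation is nonnegative and commutes with $\nabla_h$. Thus
\[
\frac d{dt}\bigl(\|a\|^2+\Lambda^{-2}\|\nabla_ha\|^2\bigr)\le C\bigl(\|a\|^2+\Lambda^{-2}\|\nabla_ha\|^2+\|f_a\|_1^2\bigr).
\]
After one summation by parts, the last term in \eqref{kin} is at most $C\Lambda^M\|a\|_1\|v\|_1$. This gives \eqref{L0}.

\emph{Step 3: case (U).} Since $m=1$ and $u,v$ are discretely divergence free, the equation for $a$ is
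\[
\partial_ta+\sum_jI_j(u_j\delta_ja)-\vartheta h\Delta_ha+s=f_a,\qquad s=\sum_jI_j(v_j\delta_j\alpha),
\]
with $\Delta_h=\sum_j\delta_j^2$. Let $\mathbf a=\tilde\nabla a$ and
\begin{gather*}
\sM=G'(\alpha^\eps)\sn'(\nabla\alpha^\eps)=\frac{G'(\alpha^\eps)}{|\nabla\alpha^\eps|}(\Id-n\otimes n)\ge0,\\
E_h=\frac12(\rho v,v)+\frac\sigma2(\sM\mathbf a,\mathbf a)+\|a\|^2+\eps^2\|\nabla_ha\|^2 .
\end{gather*}
We have $\|s\|+\eps\|\nabla_hs\|\le C(\eps^{-1}\|v\|+\|\nabla_hv\|)$. Denote by $\cR_h$ any term bounded by
\[
CE_h^{1/2}\bigl(E_h^{1/2}+\|\nabla_hv\|+\eps^{-3}\|v\|+\|f\|_Y\bigr).
\]
As in Step 2, the last two terms of $E_h$ have time derivative at most $\cR_h-2\vartheta h\eps^2\|\nabla_h^2a\|^2$.

All terms with $a$ in \eqref{kin} are of type $\cR_h$, except for the variation of $\kappa_h$. It contributes
\[
\sigma\bigl(\sn'(\tilde\nabla\alpha)\mathbf a,\tilde\nabla s_G\bigr),\qquad s_G=\sum_jI_j(v_j\delta_jG(\alpha)).
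\]
On the stencil of a vertex $x$ we have $s_G=G'(\alpha(x))s+O(h\eps^{-2}|v|)$. Here and below, absolute values are summed over the stencil. Moreover $G'(\alpha)\sn'(\tilde\nabla\alpha)=\sM+O(h\eps^{-M})$. So the contribution is $\sigma(\sM\mathbf a,\tilde\nabla s)+\cR_h$. Its main part cancels the term $-\sigma(\sM\mathbf a,\tilde\nabla s)$ in the time derivative of $\frac\sigma2(\sM\mathbf a,\mathbf a)$.

It remains to treat transport and diffusion in that derivative. Taylor expansion of $u$ at the vertex gives
\[
\tilde\nabla\sum_jI_j(u_j\delta_ja)=\sum_ju^\eps_j\,\delta_jI_j\mathbf a+(\nabla u^\eps)^\top\mathbf a
+O\bigl(h\eps^{-M}(|\nabla_ha|+|\nabla_h^2a|)\bigr).
\]
Summation by parts gives
\[
(\sM\mathbf a,u_j^\eps\delta_jI_j\mathbf a)=-\tfrac12\bigl(\partial_j(u_j^\eps\sM)\mathbf a,\mathbf a\bigr)
+O\bigl(h\eps^{-M}\|\mathbf a\|\|\mathbf a\|_1\bigr).
\]
Since $\sM\ge0$, we also have $h(\sM\mathbf a,\Delta_h\mathbf a)\le\frac h2((\Delta_h\sM)\mathbf a,\mathbf a)\le Ch\eps^{-M}\|\mathbf a\|^2$. By Young's inequality and \eqref{small}, all these errors together are at most $\vartheta h\eps^2\|\nabla_h^2a\|^2+CE_h$. The main term is
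\[
\frac\sigma2\Bigl(\bigl(D_t\sM+\sM\Div u^\eps-\nabla u^\eps\,\sM-\sM(\nabla u^\eps)^\top\bigr)\mathbf a,\mathbf a\Bigr).
\]
Write $\sM=F\hat\sM F^\top$. The matrix in this term is then $F(\partial_t\hat\sM)F^\top+\sM\Div u^\eps$. Now $\hat\sM$ is a nonnegative function of $r$ times $|\nabla\phi|^{-1}$ times the inverse of the pulled back metric of the leaf. Therefore $\partial_t\hat\sM\le C\hat\sM$, and the main term is at most $CE_h$. Altogether,
\[
E_h'+c_0\|\nabla_hv\|^2+\Lambda^2\|\Pi v\|^2\le CE_h+C\eps^{-6}\|v\|^2+C\|f\|_Y^2 .
\]
We have $\|v-\Pi v\|\le C\Lambda^{-1}\|\nabla_hv\|$ and $\Lambda\ge\eps^{-4}$. So the term with $\eps^{-6}$ is absorbed, and \eqref{L0} follows.

\emph{Step 4: the low frequencies.} Given $f$, solve the linear system $L_h^0\delta z^0=f$. We regard $\Pi v^0$ as a trigonometric polynomial. Then $f^1=B_h\Pi v^0$ is defined on all of $\T$, and $f^1\prec\Lambda^M\|f\|_Y$ by \eqref{L0}. By Lemma \ref{lem:reg}, also $L^{-1}f^1\prec\Lambda^M\|f\|_Y$. Let $\delta z^1\in\mathcal X_h$ be its restriction to the grid, with $\mathcal A_h$ applied to the velocity and the pressure normalized. Then
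\[
L_h(\delta z^0-\delta z^1)-f=(L-\cF_h'(z_k))L^{-1}f^1+O(\eps^\infty)\|f\|_Y
\]
on the grid. By Lemma \ref{lem:cons} and Proposition \ref{prop:strang}, the $Y$-norm of the right hand side is at most $C\omega\Lambda^M\|f\|_Y\le\frac12\|f\|_Y$.

The construction is linear in $f$. A Neumann series thus gives a solution of $L_h\delta z=f$ that satisfies \eqref{L0}. It is unique, being the solution of a linear system of ordinary differential equations. The equations and inverse inequalities give the bound in $\mathcal X_h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\mathcal G_h(z,p)$ be the residual of \eqref{scheme} on the grid. Its derivatives of order $i$ with respect to $(z,p)$ are bounded by $C_ih^{-M(i+1)}$ for $\|z-Z\|_{\mathcal X_h}\le1$. Moreover $\mathcal G_h(Z,p)=O(h^{k\theta})$, and the exponent in Proposition \ref{prop:discstab} does not depend on $k$. For large $k$, the map $z\mapsto z-L_h^{-1}\mathcal G_h(z,p)$ is therefore a contraction on a ball of radius $Ch^{k\theta-M}$ around $Z$. Its fixed point has positive density, so it is the solution $z_h$, and
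\[
\|z_h-Z\|_{\mathcal X_h}\le Ch^{k\theta-M}.
\]
By the implicit function theorem, $z_h$ is smooth in $p$. Differentiating $\mathcal G_h(z_h,p)=0$ bounds $z_h-Z$ in $C^{l+1}(P;\mathcal X_h)$ by a power of $1/h$ that depends only on $l$. We use the interpolation inequality
\[
\|\cdot\|_{C^l(P)}\le C\|\cdot\|_{C^0(P)}^{1/(l+1)}\|\cdot\|_{C^{l+1}(P)}^{l/(l+1)}
\]
and fix $k$ so large that $\|z_h-Z\|_{C^l(P;\mathcal X_h)}\le Ch^{l+3}$.

We combine this with Proposition \ref{prop:strang} and take $N'$ large, depending on $l$. Then, for $j\le l$,
\begin{equation}\label{close}
|\partial_p^j(z_h-z^\eps)|\le C\eps^{l+1}
\end{equation}
on the grid. The same bound holds for the differences between the arguments of $\ell,\ell_0$ in $\cJ_h$ and $u^\eps,\nabla u^\eps,q^\eps,\alpha^\eps$.

a) Let $\cJ^\eps$ be the objective evaluated at $z^\eps$. The $p$-derivatives of order $j$ of its arguments are $O(\eps^{-j})$. By \eqref{close} and the chain rule, $\partial_p^j\cJ_h$ differs by $O(\eps)$ from the midpoint rule for $\partial_p^j\cJ^\eps$. The integrand is periodic and its $C^i$-norm is $O(\eps^{-i-j})$. So the quadrature error is $O((h/\eps)^i\eps^{-j})$ for every $i>d$, which is negligible. In Lagrangian coordinates, the integrand with $\ell$ is
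\[
\ell\bigl(t,X^\eps,\dot X^\eps,\dot FF^{-1},Q^\eps,H(\zeta),p\bigr)\det F .
\]
By Proposition \ref{prop:approx}, its $p$-derivatives are bounded on $\Sigma_\eps$, which has measure $O(\eps)$. Outside $\Sigma_\eps$ they differ by $O(\eps)$ from those of the integrand of $\cJ$. The same applies to $\ell_0$. This proves a).

b) The maps $X^\eps,\dot X^\eps$ are uniformly Lipschitz, so they differ from $X_0,\dot X_0$ by $O(\eps)$ everywhere. Hence $|u^\eps-u|\le C\eps$. Let $x$ have distance at least $C\eps$ from $\Gamma(t;p)$, with $C$ large. Its preimages under $X^\eps$ and $X_0$ lie on the same side of $\Sigma_\eps$ and are $O(\eps)$ apart. The chain rule and Proposition \ref{prop:approx} give the asserted estimate for $z^\eps$. Furthermore, $\partial_pu^\eps=\partial_p\dot X^\eps-\nabla u^\eps\,\partial_pX^\eps$ is bounded. Now apply \eqref{close}.

c) The function $\partial_p\alpha^\eps=-\partial_pX^\eps\cdot\nabla\alpha^\eps$ is $O(1/\eps)$, and its support meets $O(\eps h^{-d})$ cells. With \eqref{close} this gives the first bound. The second follows from the proof of a) for the functional $\int\varphi\,\alpha(t)\,dx$, whose derivative is $\int_{\Gamma(t;p)}\varphi\,\eta\,dS$.
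\end{proof}

For a fully discrete scheme, we replace $\partial_tu$ and $\partial_t\alpha$ in \eqref{scheme} by forward differences with step $\tau$, where $t_0/\tau$ is an integer. We impose the divergence constraint at the new time level and use the rectangle rule in $\cJ_h$.

\begin{corollary}\label{cor:time}
There is $N_1$, depending only on $l$, such that Theorem \ref{thm:main} also holds for this scheme at the discrete times if $\tau\le h^{N_1}$.
\end{corollary}

\begin{proof}
Define $\mathcal G_{h,\tau}$ like $\mathcal G_h$, but evaluate all arguments other than $\partial_tu$, $\partial_t\alpha$ and $q$ at time $\tau\lfloor t/\tau\rfloor$. Its zeros near $Z$ are the solutions of the fully discrete scheme, with $u,\alpha$ interpolated linearly and $q$ piecewise constant. Its derivatives obey the same bounds as those of $\mathcal G_h$. At $Z$, the two maps and their first derivatives differ by $O(\tau h^{-M})$. So the preceding proof applies if $N_1$ is large.
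\end{proof}

\section{Consequences for optimization methods}\label{sec:4}
\subsection{Convergence of discrete optimal controls}\label{sec:41}
Theorem \ref{thm:main} justifies minimizing $\cJ_h$ in place of $\cJ$.

\begin{corollary}
Let the hypotheses of Theorem \ref{thm:main} hold with $l=2$.
\begin{itemize}
\item[a)] Let $P_{ad}\subset P$ be closed and convex. Every accumulation point, as $h\to0$, of stationary points of $\cJ_h$ on $P_{ad}$ is stationary for $\cJ$ on $P_{ad}$.
\item[b)] Let $\bar p$ be an interior point of $P$ with $\cJ'(\bar p)=0$ and $\cJ''(\bar p)$ positive definite. Then there is a ball around $\bar p$, independent of $h$, on which $\cJ_h$ is uniformly convex for small $h$. In this ball $\cJ_h$ has exactly one stationary point $p_h$, and $|p_h-\bar p|\le C\eps$.
\end{itemize}
\end{corollary}

\begin{proof}
a) Since $\cJ_h'\to\cJ'$ uniformly, we can pass to the limit in $\cJ_h'(p_h)(p-p_h)\ge0$, $p\in P_{ad}$.

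b) Since $\cJ_h''\to\cJ''$ uniformly, we have $\cJ_h''\ge c_0\,\Id$ on a fixed closed ball around $\bar p$. The minimizer $p_h$ on this ball satisfies $c_0|p_h-\bar p|\le|\cJ_h'(\bar p)|\le C\eps$. It is therefore an interior point for small $h$.
\end{proof}

\subsection{Interfaces covering a fixed number of cells}\label{sec:42}
We finally show that Theorem \ref{thm:main} does not extend to $\eps=n_ch$ with a constant $n_c$. We take $\vartheta=0$, so that numerical dissipation does not widen the interface.

\begin{theorem}\label{thm:counter}
Let $d=2$, $m\ge1$, $\vartheta=0$, and let $K$ be the identity or any filter $\Pi$. Let $\rho_1=\rho_2=\mu_2=1$ and $\sigma>0$. There is $n_0$ such that, for every $n_c\ge n_0$ and all but finitely many $\mu_1\in(1,2)$, the following holds. There are a control family satisfying Assumption \ref{ass} and an objective that is linear in $u$ such that, for $\eps=n_ch$ and $1/h\in4\Z$,
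\[
\lim_{h\to0}\cJ_h(0)=\cJ(0),\qquad\lim_{h\to0}\cJ_h'(0)\text{ exists and differs from }\cJ'(0).
\]
\end{theorem}

\begin{proof}
Let $\Omega_1(0)=\{|x_2|<1/4\}$ and $P=[-1/8,1/8]$. Let $s(t)$ be smooth, zero near $t=0$ and equal to $1$ for $t\ge t_0/2$. For smooth $f,f^*$ depending on $(t,x_2)$ and supported in $t_0/2<t<t_0$, set
\[
c=(f,\,ps''(t)),\qquad\cJ=\int_J\int_\T f^*u_1\,dx\,dt .
\]
The control first translates the layer by $p$ and then shears it. The solution is $u=(U(t,x_2),ps'(t))$, $q=0$. Here $U=0$ for $t\le t_0/2$, and afterwards $\partial_tU-\partial_2(\mu\partial_2U)=f$ with interfaces at $x_2=\pm1/4+p$. In the variable $x_2-p$ this is a fixed transmission problem with smooth data, so Assumption \ref{ass} holds.

Let $\mu^p$ and $S^p=\mu^p\partial_2U$ be the viscosity and the shear stress for the parameter $p$, and let $S=S^0$. Let $S^*=\mu^0\partial_2U^*$, where $-\partial_tU^*-\partial_2(\mu^0\partial_2U^*)=f^*$ and $U^*(t_0)=0$. These stresses are continuous, and
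\[
\cJ(p)-\cJ(0)=\iint\Bigl(\frac1{\mu^p}-\frac1{\mu^0}\Bigr)S^pS^*\,dx_2\,dt .
\]
Hence
\[
\cJ'(0)=\Bigl(\frac1{\mu_1}-1\Bigr)\mathcal I,\qquad
\mathcal I=\int_{t_0/2}^{t_0}\bigl((SS^*)(t,\tfrac14)-(SS^*)(t,-\tfrac14)\bigr)\,dt .
\]
The bilinear form $\mathcal I(f,f^*)$ is continuous on $L_2\times L_2$. It is not zero. To see this, take $U=U^*=\chi(t)U_0(x_2)$, where $0\ne\chi\in C_c^\infty((t_0/2,t_0))$ and $\mu^0U_0'$ is smooth, equal to $1$ at $1/4$ and to $0$ at $-1/4$. By density we can fix smooth $f,f^*$ with $\mathcal I\ne0$.

We turn to the scheme, with $h$ small and $|p|$ small depending on $h$. For
\[
u_{h,2}=ps',\qquad q_h=0,\qquad\alpha_h=\exp(-ps\,\partial_2^hI_2)\,\alpha_h(0),
\]
the transport equation holds. If $n_c\ge n_0$, the vector $\sn(\tilde\nabla\alpha_h)$ is constant on the stencil of each face with $\partial_2^hG(\alpha_h)\ne0$. So the surface force vanishes. The scheme is then solved by $u_{h,1}=U_h(t,x_2)$, where $U_h=0$ for $t\le t_0/2$ and afterwards
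\[
\partial_tU_h-\partial_2^h\bigl(\mu(I_2\alpha_h)\partial_2^hU_h\bigr)=f .
\]
Let $\bar\alpha=I_2\alpha_h(0)$ and $\bar\mu=\mu(\bar\alpha)$, so that $\bar\mu\ge1/2$ for large $n_0$. At $p=0$, let $S_h=\bar\mu\,\partial_2^hU_h$, and let $S_h^*$ be its analogue for the discrete backward equation. The $p$-derivative of the discrete viscosity is $-\partial_2^hI_2\bar\mu$. Therefore
\begin{equation}\label{Jh}
\cJ_h'(0)=\int_{t_0/2}^{t_0}\sum_{x_2}\frac{h\,\partial_2^hI_2\bar\mu}{\bar\mu^2}\,S_hS_h^*\,dt .
\end{equation}

Energy estimates for the time derivatives of $U_h$, together with $\partial_2^hS_h=\partial_tU_h-f$, bound $U_h$, $S_h$ and their time derivatives in the discrete $H^1$-norm. So their piecewise linear interpolants are relatively compact in the continuous functions. Every limit solves $\partial_tU-\partial_2S=f$, $\partial_2U=S/\mu^0$, and this solution is unique. Thus $U_h\to U$ and $S_h\to S$ uniformly, and likewise $S_h^*\to S^*$. In particular $\cJ_h(0)\to\cJ(0)$.

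The weights in \eqref{Jh} are odd in $x_2$. They vanish outside a fixed number of faces near $\pm1/4$, and their values there do not depend on $h$. Hence $\cJ_h'(0)\to\Theta(\mu_1)\,\mathcal I$ with
\[
\Theta(\mu_1)=(\mu_1-1)\sum_j\frac{w_j}{(1+(\mu_1-1)\bar\alpha_j)^2},\qquad w_j=h\,(\partial_2^hI_2\bar\alpha)_j,
\]
where $j$ runs over the faces near $1/4$.

For large $n_0$ there are faces with $\bar\alpha_j\in[1/4,3/4]$, and $w_j<0$ at all of them. So the rational function $\Theta$ has a pole at a negative number $1-1/\bar\alpha_j$. The function $1/\mu_1-1$ has no such pole. The two therefore agree for only finitely many $\mu_1$.
\end{proof}

The number $\Theta(\mu_1)$ is a quadrature of $\int\partial_2\mu/\mu^2\,dx_2=1/\mu_1-1/\mu_2$ across the interface, with a number of nodes that does not depend on $h$. Refining the mesh at fixed $n_c$ leaves this quadrature error in the gradient unchanged.

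\begin{thebibliography}{99}
\bibitem{AF} H.~Abels and M.~Fei. Sharp interface limit for a Navier-Stokes/Allen-Cahn system with different viscosities. arXiv:2201.09343, 2022.
\bibitem{AFM} H.~Abels, J.~Fischer, and M.~Moser. Approximation of classical two-phase flows of viscous incompressible fluids by a Navier-Stokes/Allen-Cahn system. arXiv:2311.02997, 2023.
\bibitem{BKZ} J.~U. Brackbill, D.~B. Kothe, and C.~Zemach. A continuum method for modeling surface tension. \emph{J. Comput. Phys.}, 100:335--354, 1992.
\bibitem{dMS} P.~de Mottoni and M.~Schatzman. Geometrical evolution of developed interfaces. \emph{Trans. Amer. Math. Soc.}, 347:1533--1589, 1995.
\bibitem{Diehl} E.~Diehl. \emph{Simulation based Optimization of Multiphase Flow in the Context of Wetting Phenomena}. Dissertation, TU Darmstadt, 2023.
\bibitem{DHUU} E.~Diehl, J.~Haubner, M.~Ulbrich, and S.~Ulbrich. Differentiability results and sensitivity calculation for optimal control of incompressible two-phase Navier-Stokes equations with surface tension. arXiv:2003.04971, 2020.
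\bibitem{FH} J.~Fischer and S.~Hensel. Weak-strong uniqueness for the Navier-Stokes equation for two fluids with surface tension. \emph{Arch. Ration. Mech. Anal.}, 236:967--1087, 2020.
\bibitem{GG} M.~H. Gfrerer and P.~Gangl. On the importance of smoothness, interface resolution and numerical sensitivities in shape and topological sensitivity analysis. arXiv:2601.03967, 2026.
\bibitem{Giles} M.~B. Giles. Discrete adjoint approximations with shocks. Report 02/10, Oxford University Computing Laboratory, 2002.
\bibitem{GU} M.~Giles and S.~Ulbrich. Convergence of linearized and adjoint approximations for discontinuous solutions of conservation laws. Parts 1 and 2. \emph{SIAM J. Numer. Anal.}, 48:882--904 and 905--921, 2010.
\bibitem{HW} F.~H. Harlow and J.~E. Welch. Numerical calculation of time-dependent viscous incompressible flow of fluid with free surface. \emph{Phys. Fluids}, 8:2182--2189, 1965.
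\bibitem{HN} C.~W. Hirt and B.~D. Nichols. Volume of fluid (VOF) method for the dynamics of free boundaries. \emph{J. Comput. Phys.}, 39:201--225, 1981.
\bibitem{KPW} M.~K\"ohne, J.~Pr\"uss, and M.~Wilke. Qualitative behaviour of solutions for the two-phase Navier-Stokes equations with surface tension. \emph{Math. Ann.}, 356:737--792, 2013. Numbering as in arXiv:1005.1023.
\bibitem{Kuehl} N.~K\"uhl, J.~Kr\"oger, M.~Siebenborn, M.~Hinze, and T.~Rung. Adjoint complement to the Volume-of-Fluid method for immiscible flows. arXiv:2009.03957, 2020.
\bibitem{Peskin} C.~S. Peskin. The immersed boundary method. \emph{Acta Numer.}, 11:479--517, 2002.
\bibitem{PS} J.~Pr\"uss and G.~Simonett. On the two-phase Navier-Stokes equations with surface tension. \emph{Interfaces Free Bound.}, 12:311--345, 2010.
\bibitem{Schatz} A.~H. Schatz. An observation concerning Ritz-Galerkin methods with indefinite bilinear forms. \emph{Math. Comp.}, 28:959--962, 1974.
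\bibitem{Strang} G.~Strang. Accurate partial difference methods II. Non-linear problems. \emph{Numer. Math.}, 6:37--46, 1964.
\bibitem{Vu} L.~Vu, A.~Fikl, D.~J. Bodony, and O.~Desjardins. An adjoint method for control of liquid-gas flows using a sharp interface model. \emph{J. Comput. Phys.}, 484:112057, 2023.
\end{thebibliography}
\end{document}
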